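# Adaptive inputs remove the memory length from worst-case identification of linear dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially observed linear system of order $d$ and memory length $L$ can be learned from a trajectory of length $T$ with $\mathcal H_2$ error $\widetilde O(\sqrt{d/T})$. In the $\mathcal H_\infty$ norm, which robust control requires, the known finite-sample rate is $\sqrt{L/T}$. Lee asked whether active learning can close this gap. We determine when it can. Let $\sigma$ be the noise level and $\kappa$ the $\mathcal H_2$ distance from the system to the systems of lower order. For a fixed number of inputs and outputs, once $T$ exceeds $L+\sigma^2/\kappa^2$ by logarithmic factors, a polynomial-time algorithm that redesigns its input once has $\mathcal H_\infty$ error $\widetilde O(\sigma\sqrt{d/T})$. After a second redesign the leading term is $O(\sigma\sqrt{d\log d/T})$, which does not involve $L$ and is optimal up to a constant. The minimax error remains $\sigma\sqrt{L/T}$ below the threshold $\sigma^2/\kappa^2$, and also for all inputs chosen in advance. We also obtain an oracle inequality for systems of unbounded order and memory-free rates for the system matrices. The proof shows that every peak of the pseudospectrum of the system is visible in a multi-scale spectrogram of its impulse response.

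## 1 Introduction

We study the identification of an unknown stable linear time-invariant system

$$x(t)=Ax(t-1)+Bu(t-1)+\xi(t),\qquad y(t)=Cx(t)+Du(t)+\eta(t)\tag{1}$$

from one trajectory of length $T$. The learner chooses the inputs $u(t)\in\mathbb R^{d_u}$ and sees the outputs $y(t)\in\mathbb R^{d_y}$. The state $x(t)\in\mathbb R^d$ and the noises $\xi,\eta$ are hidden.

When $A$ has eigenvalues near the unit circle, the impulse response lasts for $L\gg d$ steps. Lee [Lee22] showed that this costs only logarithmic factors in $\mathcal H_2$ norm, which measures error under white input. Robust control needs more. A controller feeds the system inputs that are far from white, and the small-gain theorem asks for a bound under the worst input, that is, in $\mathcal H_\infty$ norm. A resonance of width $1/L$ is about $\sqrt L$ times larger in this norm, and the known rates lose exactly that factor. Lee suggested that exciting the right frequencies might help and left the matter open.

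**Question:** Can adaptively chosen inputs give $\mathcal H_\infty$ rates governed by the order of the system instead of its memory, and from what sample size on?

We answer both parts. The governing quantity is the distance $\kappa$ from the system to those of lower order. Before time $\sigma^2/\kappa^2$, white input cannot even reveal that the system has all of its states. We show that, up to logarithmic factors, this is the time at which the adaptive minimax error falls from $\sigma\sqrt{L/T}$ to $\sigma\sqrt{d/T}$. Without adaptivity it never falls.

The difficulty is that at this sample size there is no accurate model from which to design an experiment. Poles may be repeated or clustered, $A$ may be far from normal, and an $\mathcal H_2$ error of $\sigma\sqrt{d/T}$ can be much larger than $\kappa$. We therefore do not start by estimating poles. We locate the places where the pseudospectrum of $A$ comes closest to the unit circle. From these we build an all-pass filter of degree $\widetilde O(d)$ that nearly annihilates the impulse response, and the phase of this filter tells us which frequencies to excite.

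### 1.1 Notation

**Norms.** For a matrix, $\|\cdot\|$ is the operator norm and $\sigma_j$ is the $j$th singular value. For a matrix sequence $F=(F(t))_{t\ge0}$, put

$$\widehat F(w)=\sum_tF(t)w^t,\qquad \|F\|_{\mathsf F}^2=\sum_t\|F(t)\|_{\mathsf F}^2,\qquad\|F\|_\infty=\max_{|w|=1}\|\widehat F(w)\|.$$

These are the $\mathcal H_2$ and $\mathcal H_\infty$ norms. With $r=\min\{d_u,d_y\}$ we have $\|F\|_{\mathsf F}\le\sqrt r\|F\|_\infty$.

**Shifts.** Let $(\mathsf SF)(t)=F(t+1)$, and let $\Gamma(F)=(F(i+j))_{i,j\ge0}$ be the block Hankel matrix. Then $\|\Gamma(F)\|\le\|F\|_\infty$. A *Blaschke product* $\mathcal B$ of degree $n$ is a product of $n$ factors $b_\mu(z)=(z-\mu)/(1-\bar\mu z)$ with $|\mu|<1$. Its zeros will always be closed under conjugation. The operator $\mathcal B(\mathsf S)$ is then the adjoint of multiplication by $\mathcal B$, and it increases neither $\|F\|_{\mathsf F}$ nor $\|\Gamma(F)\|$.

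**Control theory.** The impulse response of (1) is $F(0)=D$ and $F(t)=CA^{t-1}B$ for $t\ge1$. Its *order* is the rank of $\Gamma(\mathsf SF)$, and $s_{\min}(F)$ is the least nonzero singular value of that matrix. Every stable system has a minimal realization that is *output normal*, meaning $A^\top A+C^\top C=I$. In it, $\|A\|\le1$, $\sum_t\|CA^tx\|^2=\|x\|^2$, and

$$\|\psi(\mathsf S)\mathsf SF\|_{\mathsf F}=\|\psi(A)B\|_{\mathsf F}\tag{2}$$

for every $\psi$ analytic near the closed unit disc.

**Constants.** The letters $K$ and $c$ denote positive absolute constants whose values may change.

## 2 Main results

**Problem 2.1.** We observe $y=F^**u+H*e$ for $0\le t<T$, starting from rest. The entries of the vectors $e(t)$ are independent and satisfy $\mathbb E\exp(\lambda e_i(t))\le\exp(\lambda^2/2)$ for all real $\lambda$. We know $\sigma$, $M$ and an integer $L\ge1$ such that

$$\|H\|_\infty\le\sigma,\qquad\|F^*(t)\|_{\mathsf F},\ \|H(t)\|_{\mathsf F}\le Me^{-t/L}.$$

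Each input may depend on earlier outputs, subject to $\sum_t\|u(t)\|^2\le Td_u$. The goal is to estimate $F^*$ in $\|\cdot\|_\infty$.

The energy budget is that of standard gaussian inputs. The system (1) with gaussian noise of covariances $\Sigma_x,\Sigma_y$ is the case $H(t)=(CA^t\Sigma_x^{1/2},\ \Sigma_y^{1/2}\mathbb 1_{t=0})$. Without process noise, $\sigma^2=\|\Sigma_y\|$.

**Definition 2.2.** The *order margin* of a stable system $F$ of order $d\ge1$ is

$$\kappa(F)=\inf\{\|F-F'\|_{\mathsf F}:\ F'\text{ stable of order less than }d\}.$$

| Inputs | Sample size | $\mathcal H_\infty$ error |
|---|---|---|
| White [Lee22, Lemma 4.2] | $T\gtrsim L$ | $\widetilde O(\sigma\sqrt{L/T})$ |
| Best non-adaptive | $T\gtrsim L$ | $\widetilde\Theta(\sigma\sqrt{L/T})$ |
| Best adaptive | $L\lesssim T\lesssim\sigma^2/\kappa^2$ | $\widetilde\Theta(\sigma\sqrt{L/T})$ |
| Best adaptive (two experiments suffice) | $T\gtrsim L+\sigma^2/\kappa^2$ | $\widetilde\Theta(\sigma\sqrt{d/T})$ |
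| Best adaptive (three experiments suffice) | $T\gtrsim L+d\sigma^2/\kappa^2$ | $\Theta(\sigma\sqrt{d\log d/T})$ |

*Table 1. Rates for one input and one output. Sample sizes omit logarithmic factors. The last four rows are Theorem 2.5.*

Fix $0<\delta\le1/2$ and large absolute constants $K_0,K_1$. Set

$$q=\Big\lceil K_0\log\frac{T(2+M/\sigma)}\delta\Big\rceil,\qquad N=q^2L,\qquad P=16N,\qquad\tau=K_1q\sigma\sqrt{\frac{r(d_u+d_y+q)}T}.$$

Let $\mathbb U$ be the set of $P$th roots of unity. Throughout we assume

$$T\ge96q^2Ld_u.\tag{3}$$

The algorithm uses two subroutines. The first is a standard multisine experiment.

**Probe$(\Omega)$**, for a nonempty set $\Omega\subseteq\mathbb U$ closed under conjugation. Pick any unit complex numbers $c_w$ with $c_{\bar w}=\bar c_w$, and let $R=\lfloor T/(3Pd_u)\rfloor-1\ge1$. For $i=1,\dots,d_u$ in turn, feed the signal $\sqrt{d_u/|\Omega|}\sum_{w\in\Omega}c_ww^{-t}$ to input channel $i$ alone for $R+1$ periods of length $P$. For $w\in\Omega$, return the matrix $X(w)$ whose $i$th column is

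$$\frac{\sqrt{|\Omega|/d_u}}{c_wRP}\sum_ty(t)w^t,$$

summed over the last $R$ of those periods. A call uses at most a third of the time and energy.

**Fit$(\mathcal B)$**, for a Blaschke product of degree $n\ge1$. Let $\Omega$ consist of the points of $\mathbb U$ within angle $\pi/P$ of a solution of $\mathcal B(w)^8=1$, so that $|\Omega|\le16n$. Run Probe$(\Omega)$. Return a real sequence $f$ supported on $[0,N)$ that minimizes

$$J(f)=\max_{w\in\Omega}\|\widehat f(w)-X(w)\|+\|\mathcal B(\mathsf S)f\|_\infty.$$

To choose $\mathcal B$ we use band-pass filters. A *scale* is one of the numbers $\ell=1,2,4,\dots$ with $\ell\le L$. A *cell* is a pair $(\ell,\zeta)$, where $\ell$ is a scale and $\zeta$ is a $(32q\ell)$th root of unity. Its filter is

$$\psi_{\ell,\zeta}(z)=\Big(\frac1\ell\sum_{t=0}^{\ell-1}(\bar\zeta z)^t\Big)^q.$$

> **Algorithm 1: Identification in three experiments**
>
> *Part 1: Pilot.* Let $X=\mathrm{Probe}(\mathbb U)$. Put $F_1(t)=P^{-1}\sum_wX(w)w^{-t}$ for $0\le t<N$, and $F_1(t)=0$ otherwise. Mark each cell for which
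> $$\big\|(\psi_{\ell,\zeta}(\mathsf S)\mathsf SF_1)\mathbb 1_{[0,32q^2\ell)}\big\|_{\mathsf F}>2\tau.$$
>
> *Part 2: Excite near the marks.* Let
> $$\mathcal B_0(z)=z\prod_{(\ell,\zeta)\text{ marked}}\ \prod_{\text{scales }m}b_{(1-1/m)\zeta}(z)\,b_{(1-1/m)\bar\zeta}(z).$$
> Put $\mathcal B_1=z\mathcal B_0^{2624q^2}$ and $F_2=\mathrm{Fit}(\mathcal B_1)$.
>
> *Part 3: Refine.* Compute an optimal Hankel-norm approximation of $F_2$ of order at most $d$. Let $\beta$ be the Blaschke product whose zeros are the eigenvalues of its state matrix. Put $F_3=\mathrm{Fit}(z\beta^2)$.
>
> **Output:** $F_1,F_2,F_3$.

Minimizing $J$ is a semidefinite program, and additive accuracy $\sigma/T$ suffices. The remaining steps are standard linear algebra, so the algorithm runs in polynomial time in the usual numerical sense. It never uses $\kappa$, and only Part 3 uses the bound $d$ on the order.

**Theorem 2.3.** *In Problem 2.1, assume (3). Suppose that $F^*$ has order between $1$ and $d$ and that $\kappa(F^*)\ge10\tau$. With probability at least $1-\delta$,*

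$$\|F_2-F^*\|_\infty\le Kq^3\sigma\sqrt{\frac{d(d_u+d_y+q)}T},\tag{4}$$

$$\|F_3-F^*\|_\infty\le K\sigma\sqrt{\frac{d\,(d_u+d_y+\log(d/\delta))}T}+\frac{Kq^8\sigma^2d(d_u+d_y)}{s_{\min}(F^*)\,T}.\tag{5}$$

The hypothesis on $\kappa$ holds when $T\ge Kq^3\sigma^2d_ud_y/\kappa^2$. We will also see that $s_{\min}\ge\kappa/\sqrt r$, so the first term of (5) dominates when $T\ge Kq^{16}\sigma^2d\,d_ud_y/\kappa^2$. From then on, the bound is the one for a filter with $d$ taps, however long the memory is.

*Remark.* Let $\Gamma_\ell$ denote the leading $\ell\times\ell$ blocks of $\Gamma$. If $F'$ has order less than $d$, then

$$\sigma_d(\Gamma_\ell(\mathsf SF))\le\|\Gamma_\ell(\mathsf S(F-F'))\|_{\mathsf F}\le\sqrt\ell\,\|F-F'\|_{\mathsf F}.\tag{6}$$

For fixed $d_u,d_y$ and up to logarithmic factors, our hypothesis therefore follows from the condition $\sigma_d(\Gamma_L)\gtrsim\sigma\sqrt{L/T}$ under which the Ho–Kalman algorithm is analyzed in [OO19, Lee22].

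The bound (4) is a special case of an oracle inequality that allows $F^*$ to have any order, finite or not.

**Theorem 2.4.** *In Problem 2.1, assume (3). With probability at least $1-\delta$, the following holds for every $d\ge1$ and every stable $F^\circ$ of order $d$ with $\kappa(F^\circ)\ge10(\tau+\|F^*-F^\circ\|_{\mathsf F})$:*

$$\|F_2-F^*\|_\infty\le Kq^3\left(\sigma\sqrt{\frac{d(d_u+d_y+q)}T}+\|F^*-F^\circ\|_\infty\right).$$

The next theorem shows that the rate is optimal and that both the threshold and adaptivity are necessary.

**Theorem 2.5.** *Let $d_u=d_y=1$, let the noise be iid $N(0,\sigma^2)$, and take $\delta=1/4$. Let $\kappa_0>0$, $d\ge2$, $L\ge\max\{d,11\}$ and $M\ge Kd(\kappa_0+\sigma)$, and assume (3). Consider the systems of order between $1$ and $d$ with $|F(t)|\le Me^{-t/L}$ and $\kappa(F)\ge\kappa_0$. Let $\mathcal R$ be the infimum of the $\mathcal H_\infty$ errors that an algorithm can guarantee with probability $3/4$ on all of them.*

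1. *If $T\le\sigma^2/(800\kappa_0^2)$, then $c\sigma\sqrt{L/T}\le\mathcal R\le Kq^{3/2}\sigma\sqrt{L/T}$.*
2. *If $T\ge Kq^3\sigma^2/\kappa_0^2$, then $c\sigma\sqrt{d\log d/T}\le\mathcal R\le Kq^{7/2}\sigma\sqrt{d/T}$.*
3. *If $T\ge Kq^{16}d\sigma^2/\kappa_0^2$, then $\mathcal R=\Theta(\sigma\sqrt{d\log d/T})$, with absolute constants.*

*If the inputs, random or not, must be chosen before any output is seen, then the bounds in part 1 hold for every $\kappa_0$.*

Finally, the $\mathcal H_\infty$ bounds pass to the system matrices with no further dependence on $L$ or on the gain of the system. For adaptive inputs, this answers a second question of [Lee22].

**Theorem 2.6.** *Let $F^*$ have order exactly $d$, a minimal realization $(A,B,C,D)$, and $s=s_{\min}(F^*)$. Let $F$ be finitely supported with $\|F-F^*\|_\infty\le\varepsilon\le s/3$. The Ho–Kalman algorithm applied to $\Gamma(\mathsf SF)$ returns $\widetilde A,\widetilde B,\widetilde C$ such that, for some invertible $W$,*

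$$\|\widetilde A-WAW^{-1}\|\le\frac{K\varepsilon}s,\qquad\|\widetilde B-WB\|,\ \|\widetilde C-CW^{-1}\|\le\frac{K\varepsilon}{\sqrt s}.$$

Theorems 2.3 and 2.4 are proved in Section 4, Theorem 2.6 in Appendix B, and Theorem 2.5 in Appendix C.

## 3 Related work

### 3.1 Finite-sample identification

Tu, Boczar, Packard and Recht [TBPR17] obtain $\mathcal H_\infty$ error $\widetilde O(\sigma\sqrt{L/T})$ by fitting a finite impulse response with designed inputs. Single-trajectory guarantees under white input appear in [OO19, SRD21, Lee22]. Our examination of geometrically increasing time scales follows [Lee22].

For estimating the $\mathcal H_\infty$ norm of a general filter with $L$ taps, adaptivity gains at most a logarithmic factor [TBR19]. Low order is what makes a polynomial gain possible here. Finite-time guarantees for active identification with fully observed state are given in [WJ20, IP26].

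### 3.2 Experiment design and active learning

For a fixed system and $T\to\infty$, a variance of order $d/T$ at every frequency is what classical theory predicts. See the equivalence theorem [KW60, Meh74], the variance formulas of [NH04], and the asymptotically optimal adaptive designs of [GHH17]. These results do not say when the asymptotic regime begins. Our contribution is to find that sample size, uniformly in the memory length and the pole configuration, and to reach it with an efficient algorithm.

Expanding a system in powers of a Blaschke product built from approximate poles is the idea behind generalized orthonormal bases [HVB95]. The principle that active learning helps only after narrow features have been detected is known in classification [BHV10] and nonparametric regression [Bul13].

## 4 Proof of main theorem

The key lemma says that a filter which is large on the state space must also be large on the impulse response. Its proof uses the "lurking isometry" argument from Nevanlinna–Pick interpolation [AM02].

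**Lemma 4.1.** *Let $F$ have order $d\ge1$ and a minimal output normal realization $(A,B,C,D)$. For every complex polynomial $\psi$,*

$$\kappa(F)\,\|\psi(A)\|\le\sqrt2\,\|\psi(A)B\|_{\mathsf F}.$$

*Proof.* By splitting the coefficients into real and imaginary parts, it suffices to prove the bound without $\sqrt2$ for real $\psi$. Put $\Psi=\psi(A)$ and rescale so that $\|\Psi\|=1$. Then $Q=(I-\Psi^\top\Psi)^{1/2}$ has rank less than $d$. Output normality and $A\Psi=\Psi A$ give

$$\|Qx\|^2+\|C\Psi x\|^2=\|x\|^2-\|A\Psi x\|^2=\|QAx\|^2+\|Cx\|^2.$$

Hence $(Qx,C\Psi x)\mapsto(QAx,Cx)$ extends to an orthogonal map $\begin{pmatrix}A'&B'\\C'&D'\end{pmatrix}$ of $\operatorname{range}(Q)\oplus\mathbb R^{d_y}$.

Regard this map as a linear system. Started at $Qx$ and driven by the input $CA^t\Psi x$, it has state $QA^tx$ and output $CA^tx$. This output is the free response $C'A'^tQx$ plus the response from rest. By orthogonality, the energy of the latter is at most the input energy $\|\Psi x\|^2$. Summing over the columns $x$ of $B$ gives

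$$\sum_t\|CA^tB-C'A'^tQB\|_{\mathsf F}^2\le\|\Psi B\|_{\mathsf F}^2.$$

The system $(A',QB,C',D)$ has order less than $d$. Its impulse response is square summable, so its minimal realization is stable. Thus $\kappa(F)\le\|\Psi B\|_{\mathsf F}$. ∎

Call a quantity *negligible* if it is at most $2^{-q}\sigma\,(T(2+M/\sigma)/\delta)^K$, with $K$ independent of $K_0$. By (3), each of $q,L,N,P,d_u$ is at most $T$. We fix $K_0$ so large that every negligible quantity below is at most $\sigma/(100T)\le\tau/100$.

Randomness enters only through the next lemma, proved in Appendix A. For the rest of this section we work on its event.

**Lemma 4.2.** *With probability at least $1-\delta$, the following hold.*

(a) *For every cell, $\|(\psi_{\ell,\zeta}(\mathsf S)\mathsf S(F_1-F^*))\mathbb 1_{[0,32q^2\ell)}\|_{\mathsf F}\le\tau$.*

(b) *$\|F_1-F^*\|_\infty\le K\sigma\sqrt{N(d_u+d_y+q)/T}$.*

(c) *In each call to Probe,*

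$$\max_{w\in\Omega}\|X(w)-\widehat{F^*}(w)\|\le K\sigma\sqrt{|\Omega|\,(d_u+d_y+\log(|\Omega|/\delta))/T}.$$

### 4.1 From an annihilating filter to an experiment

We use the rational Bernstein inequality [LMR95]. Let $\mathcal B$ have zeros $\mu_1,\dots,\mu_n$, and let $p$ be a polynomial of degree at most $n$ divided by $\prod_j(1-\bar\mu_jw)$. Then

$$|p'(w)|\le|\mathcal B'(w)|\max_{|z|=1}|p(z)|\qquad(|w|=1).$$

Zeros at the origin are allowed by continuity, and $\mathcal B=w^n$ gives the classical Bernstein inequality. Testing against unit vectors extends both to matrix-valued functions.

**Lemma 4.3.** *For every real sequence $f$ supported on $[0,N)$,*

$$\|\mathrm{Fit}(\mathcal B)-F^*\|_\infty\le13\|f-F^*\|_\infty+12\|\mathcal B(\mathsf S)f\|_\infty+12\max_{w\in\Omega}\|X(w)-\widehat{F^*}(w)\|.$$

*Proof.* Let $\Delta$ be supported on $[0,N)$. Put $g=\mathcal B(\mathsf S)\Delta$ and $p=\widehat\Delta-\mathcal B\widehat g$. The entries of $p$ are orthogonal in the Hardy space to all multiples of $\mathcal B$, so they are rational functions of the form above.

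The argument of $\mathcal B$ increases along the circle at speed $|\mathcal B'|$. From any point, we can therefore reach a solution of $\mathcal B^8=1$ along an arc on which $\int|\mathcal B'|\le\pi/8$. The rational Bernstein inequality gives $\|p\|_\infty\le2\max_{\mathcal B^8=1}\|p\|$. Using the classical inequality to pass to $\Omega$,

$$\|\Delta\|_\infty\le3\|g\|_\infty+2\max_{\mathcal B^8=1}\|\widehat\Delta\|\le3\|g\|_\infty+2\max_\Omega\|\widehat\Delta\|+\frac{2\pi N}P\|\Delta\|_\infty.$$

Since $2\pi N/P<1/2$, we get $\|\Delta\|_\infty\le6(\|g\|_\infty+\max_\Omega\|\widehat\Delta\|)$. For $\Delta=\mathrm{Fit}(\mathcal B)-f$, the right side is at most $6J(\mathrm{Fit}(\mathcal B))+6J(f)\le12J(f)$. The triangle inequality finishes the proof. ∎

It remains to show that $\mathcal B_1$ has small degree and nearly annihilates the system.

### 4.2 The pseudospectrum

Fix $F^\circ$ as in Theorem 2.4, with a minimal output normal realization $(A,B,C,D)$. Write $E=F^*-F^\circ$ and $\kappa=\kappa(F^\circ)$.

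We first record two consequences of $\kappa\ge10(\tau+\|E\|_{\mathsf F})$. Since $\kappa\le\|\mathsf SF^\circ\|_{\mathsf F}=\|B\|_{\mathsf F}$, we have $\|E\|_{\mathsf F}\le\|B\|_{\mathsf F}/10$, and hence $\|B\|_{\mathsf F}\le2\|F^*\|_{\mathsf F}\le KM\sqrt L$. Next, the tail of $F^*$ after time $qL$ is negligible, so $\|A^{qL}B\|_{\mathsf F}\le\|E\|_{\mathsf F}+\tau\le\kappa/10$. Lemma 4.1 now gives

$$\|A^{qL}\|\le1/2.\tag{7}$$

In particular, $\sum_{t\ge N}\|F^\circ(t)\|_{\mathsf F}$ is negligible.

Let $\varrho(z)=\sigma_d(zI-A)$, which is 1-Lipschitz. Define the pseudospectrum and the depth of a point by

$$\Lambda=\{z:\varrho(z)\le1/(8qL)\},\qquad h(z)=1-|z|.$$

**Lemma 4.4.**

(a) *Every $z\in\Lambda$ has $h(z)\ge1/(4qL)$.*

(b) *If $\phi$ is analytic near the closed unit disc and $|\phi|\le2^{-q}$ on $\Lambda$, then $\|\phi(A)B\|_{\mathsf F}$ is negligible.*

(c) *$\int_0^{2\pi}d\theta/\varrho(e^{i\theta})\le Kdq$.*

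*Proof.* (a) For $|z|\ge1$, the Neumann series and (7) give $1/\varrho(z)\le\sum_t\|A^t\|\le2qL$. Now use the Lipschitz property.

(b) This is the usual contour bound [TE05]. Put $a=1/(8qL)$. In a grid of side $a/4$, take the union of the closed squares that meet $\{\varrho\le a/2\}$. This union lies in $\Lambda$ and contains the spectrum in its interior. Its boundary has length at most $K/a$, and $\varrho\ge a/2$ there. Cauchy's formula gives $\|\phi(A)\|\le Ka^{-2}2^{-q}$.

(c) We follow an argument of Davies and Simon [DS06]. Let $Y=(I-e^{-i\theta}A)^{-1}$, written in a Schur basis so that it is upper triangular. Since $\|A\|\le1$, the matrix $Y+Y^*$ is positive semidefinite. Its $2\times2$ principal minors give $|Y_{jk}|^2\le4|Y_{jj}||Y_{kk}|$ for $j<k$. Hence

$$\frac1{\varrho(e^{i\theta})}\le\|Y\|_{\mathsf F}\le\sqrt2\sum_j|Y_{jj}|=\sqrt2\sum_j\frac1{|e^{i\theta}-\lambda_j|},$$

where $\lambda_j\in\Lambda$ are the eigenvalues of $A$. By (a), each term has integral at most $K\log(4qL)\le Kq$. ∎

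### 4.3 The marked cells

Summing a geometric series shows that, on the closed unit disc,

$$|\psi_{\ell,\zeta}(z)|\le1,\qquad\text{and}\qquad|\psi_{\ell,\zeta}(z)|\le2^{-q}\ \text{ if }|z-\zeta|\ge4/\ell.\tag{8}$$

**Lemma 4.5 (Few cells are marked).** *The number of marked cells is at most $K(dq^3+q^2\|E\|_{\mathsf F}^2/\tau^2)$.*

*Proof.* Fix one of the at most $q$ scales $\ell$. Suppose first that $\zeta$ is within $4/\ell$ of $\Lambda$. Then $\varrho\le5/\ell$ on the arc of length $2\pi/(32q\ell)$ centered at $\zeta$. These arcs do not overlap, and each contributes at least $c/q$ to the integral in Lemma 4.4(c). So there are at most $Kdq^2$ such $\zeta$.

For every other $\zeta$, the norm $\|\psi_{\ell,\zeta}(\mathsf S)\mathsf SF^\circ\|_{\mathsf F}$ is negligible by (2), (8) and Lemma 4.4(b). If such a cell is marked, Lemma 4.2(a) forces $\|\psi_{\ell,\zeta}(\mathsf S)\mathsf SE\|_{\mathsf F}>\tau/2$. For $|w|=1$, orthogonality of characters gives

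$$\sum_\zeta|\psi_{\ell,\zeta}(w)|^2\le\sum_\zeta\Big|\frac1\ell\sum_{t<\ell}(\bar\zeta w)^t\Big|^2=32q.$$

By Parseval, $\sum_\zeta\|\psi_{\ell,\zeta}(\mathsf S)\mathsf SE\|_{\mathsf F}^2\le32q\|E\|_{\mathsf F}^2$. Thus at most $128q\|E\|_{\mathsf F}^2/\tau^2$ of these cells are marked. ∎

In the other direction, Lemma 4.1 shows that a filter tuned to a point of $\Lambda$ passes energy of order at least $\kappa^2$. That energy might be spread over so long a time that noise hides it. We avoid this by moving to a nearby peak of $\Lambda$, where no slower part of the system lies in the pass band.

**Lemma 4.6 (Peaks are visible).** *If $z_0\in\Lambda$ and $h(z_0)\le1/(8q)$, then some marked cell has $|\zeta-z_0|\le164q\,h(z_0)$.*

*Proof.* Let $z_1$ minimize $h(z)+|z-z_0|/(160q)$ over the compact set $\Lambda$, and put $h_1=h(z_1)$. Then $h_1\le h(z_0)$, $|z_1-z_0|\le160q\,h(z_0)$, and

$$h(z)\ge h_1-\frac{|z-z_1|}{160q}\qquad\text{for all }z\in\Lambda.\tag{9}$$

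By Lemma 4.4(a), there is a scale with $1/(16qh_1)<\ell\le1/(8qh_1)$. Choose the cell at this scale with $\zeta$ nearest to $z_1$. Then

$$|\zeta-z_1|\le h_1+\frac\pi{32q\ell}\le\frac1{4q\ell}<4h_1.$$

This gives the claimed distance from $z_0$. We show that the cell is marked. Write $\psi=\psi_{\ell,\zeta}$ and $t_0=32q^2\ell$.

*The filtered response is large.* We have $\varrho(\zeta)\le1/(8qL)+1/(4q\ell)\le3/(8q\ell)$. Take a unit vector $x$ with $\|\bar\zeta Ax-x\|=\varrho(\zeta)$. Since $A$ is a contraction, $\|(\bar\zeta A)^tx-x\|\le3/8$ for $t<q\ell$. The vector $\psi(A)x$ is a convex combination of these vectors $(\bar\zeta A)^tx$, so $\|\psi(A)\|\ge1/2$. By Lemma 4.1 and (2),

$$\|\psi(\mathsf S)\mathsf SF^\circ\|_{\mathsf F}\ge\frac\kappa{2\sqrt2}.$$

*It is over by time $t_0$.* If $z\in\Lambda$ and $|z-\zeta|<4/\ell$, then $|z-z_1|\le5/\ell<80qh_1$. By (9), $h(z)\ge h_1/2>1/(32q\ell)$, so $|z|^{t_0}\le e^{-q}$. Together with (8), this gives $|z^{t_0}\psi(z)|\le2^{-q}$ on all of $\Lambda$. The part of $\psi(\mathsf S)\mathsf SF^\circ$ from time $t_0$ on has norm $\|A^{t_0}\psi(A)B\|_{\mathsf F}$, which is negligible by Lemma 4.4(b).

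The part before $t_0$ therefore has norm at least $\kappa/3$. The statistic of the cell is at least $\kappa/3-\|E\|_{\mathsf F}-\tau>2\tau$. ∎

**Lemma 4.7.** *The norm $\|\mathcal B_1(\mathsf S)F^\circ\|_{\mathsf F}$ is negligible, and $\deg\mathcal B_1\le K(dq^6+q^5\|E\|_{\mathsf F}^2/\tau^2)$.*

*Proof.* The degree bound follows from Lemma 4.5. We claim that $|\mathcal B_0(z_0)|^2\le1-1/(1312q)$ for every $z_0\in\Lambda$. Put $h_0=h(z_0)$. If $h_0\ge1/(164q)$, the factor $z$ already gives this.

Otherwise take $\zeta$ from Lemma 4.6. By Lemma 4.4(a), there is a scale $m$ with $164qh_0\le1/m<328qh_0$. The point $\mu=(1-1/m)\zeta$ is a zero of $\mathcal B_0$, and $|1-\bar\mu z_0|\le|\zeta-z_0|+1/m\le2/m$. Hence

$$1-|b_\mu(z_0)|^2=\frac{(1-|\mu|^2)(1-|z_0|^2)}{|1-\bar\mu z_0|^2}\ge\frac{mh_0}4\ge\frac1{1312q}.$$

This proves the claim. So $|\mathcal B_0|^{2624q^2}\le e^{-q}$ on $\Lambda$, and (2) and Lemma 4.4(b) apply. ∎

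### 4.4 Completing the proofs

*Proof of Theorem 2.4.* Apply Lemma 4.3 to $\mathcal B_1$ with $f=F^\circ\mathbb 1_{[0,N)}$. The first term is $13\|E\|_\infty$ up to a negligible amount. The sequence $\mathcal B_1(\mathsf S)f$ is supported on $[0,N)$, so

$$\|\mathcal B_1(\mathsf S)f\|_\infty\le\sqrt N\big(\|\mathcal B_1(\mathsf S)F^\circ\|_{\mathsf F}+\|F^\circ-f\|_{\mathsf F}\big),$$

which is negligible. By Lemmas 4.2(c) and 4.7 and the definition of $\tau$, the last term is at most

$$Kq^3\sigma\sqrt{d(d_u+d_y+q)/T}+Kq^{3/2}\|E\|_{\mathsf F}/\sqrt r.$$

Finally, $\|E\|_{\mathsf F}/\sqrt r\le\|E\|_\infty$. ∎

For the last experiment we use the theorem on optimal Hankel-norm approximation [AAK71, Glo84]. For a real stable system $F$ of finite order and any $k\ge0$, one can compute a real stable $F'$ of order at most $k$ with

$$\|\Gamma(\mathsf S(F-F'))\|=\sigma_{k+1}(\Gamma(\mathsf SF)).$$

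The first block row and column of a Hankel matrix show that $\|G\|_{\mathsf F}\le\sqrt r\|\Gamma(G)\|$. Taking $k$ one below the order gives the bound $\kappa\le\sqrt r\,s_{\min}$ quoted in Section 2.

*Proof of Theorem 2.3.* Theorem 2.4 with $F^\circ=F^*$ gives (4). Call its right side $\varepsilon$. Let $F'$ be the approximant from Part 3. Since $F^*$ has order at most $d$, we have $\sigma_{d+1}(\Gamma(\mathsf SF_2))\le\varepsilon$, and so $\|\Gamma(\mathsf S(F^*-F'))\|\le2\varepsilon$. By Cayley–Hamilton, $\beta(\mathsf S)\mathsf SF'=0$.

Let $(A,B,C,D)$ be a minimal output normal realization of $F^*$, and put $\mathcal C=(B,AB,A^2B,\dots)$. Then $\Gamma(\mathsf SF^*)$ is an isometry times $\mathcal C$, so

$$\|\beta(A)\mathcal C\|=\|\Gamma(\beta(\mathsf S)\mathsf S(F^*-F'))\|\le2\varepsilon.$$

The matrix $\mathcal C$ has a right inverse of norm $1/s_{\min}$. Hence $\|\beta(A)\|\le2\varepsilon/s_{\min}$, and

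$$\|\Gamma(\beta(\mathsf S)^2\mathsf SF^*)\|=\|\beta(A)^2\mathcal C\|\le4\varepsilon^2/s_{\min}.\tag{10}$$

To return to $\|\cdot\|_\infty$ we use a classical device of Landau. The Taylor coefficients $a_j$ of $(1-x)^{-1/2}$ satisfy $\sum_{j+k=t}a_ja_k=1$ and $a_j^2\le1/(j+1)$. For $g$ supported on $[0,N)$, it follows that $\widehat g(w)=\sum_{j,k<N}a_ja_kw^{j+k}g(j+k)$. Therefore $\|g\|_\infty\le(1+\log N)\|\Gamma(g)\|$.

Take $f=F^*\mathbb 1_{[0,N)}$ and $g=\beta(\mathsf S)^2\mathsf Sf$. By (10), $\|g\|_\infty\le Kq\varepsilon^2/s_{\min}$ up to a negligible amount. The third experiment has $|\Omega|\le16(2d+1)$. Lemmas 4.3 and 4.2(c) now give (5). ∎

## 5 Open problems

**Many outputs.** Proposition C.1(a) shows that the leading term of (5) is optimal when $d_y=O(d_u+\log d)$. For larger $d_y$, adapting the input directions as well as the frequencies may help. We also do not know the right dependence of the threshold on $d_u$ and $d_y$.

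**Logarithmic factors.** The powers of $q$ in the thresholds are not optimized. How narrow is the transition in Theorem 2.5?

**Colored noise.** Our $\sigma^2$ bounds the peak of the noise spectrum, which under process noise can itself grow with $L$. A guarantee at each frequency in terms of the noise at that frequency would be stronger.

## A Noise in the experiments

*Proof of Lemma 4.2.* Let $F_N^*$ and $H_N$ be the truncations of $F^*$ and $H$ to $[0,N)$. The inputs satisfy $\|u(t)\|\le\sqrt T$, so each value of $(F^*-F_N^*)*u$ is negligible. Each value of $(H-H_N)*e$ has second moment at most $\|H-H_N\|_{\mathsf F}^2$. By Markov's inequality, all $T$ of these values are negligible with probability at least $1-\delta/2$.

Since $N\le P$ and Probe discards the first period on each channel,

$$X(w)=\widehat{F_N^*}(w)+Z(w)+\text{a negligible term}.$$

Here $Z$ is given by the formula for $X$, with $v=H_N*e$ in place of $y$. It involves only those $e(t)$ drawn during the current experiment, and these are independent of the choice of $\Omega$. We condition on the past.

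Fix scalars $\gamma=(\gamma_w)_{w\in\Omega}$ and complex unit vectors $a,b$. Then $a^*(\sum_w\gamma_wZ(w))b$ is a linear form in $v$. By orthogonality of characters over whole periods, its coefficients have squared norm

$$\frac{|\Omega|\,\|\gamma\|^2}{d_uRP}\le\frac{9|\Omega|\,\|\gamma\|^2}T.$$

As $\|H_N\|_\infty\le2\sigma$, its real and imaginary parts are sub-gaussian with variance proxy $36\sigma^2|\Omega|\|\gamma\|^2/T$. A union bound over $1/4$-nets of the two unit spheres gives, with probability at least $1-\delta'$,

$$\Big\|\sum_w\gamma_wZ(w)\Big\|\le K\sigma\|\gamma\|\sqrt{\frac{|\Omega|\,(d_u+d_y+\log(1/\delta'))}T}.\tag{11}$$

Taking coordinate vectors for $\gamma$ and $\delta'=\delta/(12|\Omega|)$ proves (c).

In the pilot, $|\Omega|=P$. For fixed scalars $(\alpha_t)_{t<N}$, put $\gamma_w=P^{-1}\sum_t\alpha_tw^{-t}$, so that $\|\gamma\|=\|\alpha\|/\sqrt P$. Then (11) gives

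$$\Big\|\sum_t\alpha_t(F_1-F_N^*)(t)\Big\|\le K\sigma\|\alpha\|\sqrt{(d_u+d_y+q)/T}.$$

With probability at least $1-\delta/4$, this holds for all of the at most $T^K$ choices of $\alpha$ used next.

The coefficient vector of $\psi_{\ell,\zeta}$ has norm at most $\ell^{-1/2}$. Apply the bound at each of the $32q^2\ell$ times in (a), and use $\|\cdot\|_{\mathsf F}\le\sqrt r\|\cdot\|$. This proves (a) when $K_1$ is large enough. For (b), take $\alpha_t=w^t$ with $w\in\mathbb U$, and extend to the whole circle by Bernstein's inequality. ∎

## B Learning the system matrices

*Proof of Theorem 2.6.* Write $\Gamma(\mathsf SF^*)=\mathcal O\mathcal C$, where $\mathcal O=(C;CA;\dots)$ and $\mathcal C=(B,AB,\dots)$. Then

$$\Gamma(\mathsf SF)=\mathcal O\mathcal C+\mathcal E,\qquad\Gamma(\mathsf S^2F)=\mathcal OA\mathcal C+\mathcal E',\qquad\|\mathcal E\|,\|\mathcal E'\|\le\varepsilon.$$

Let $U\Sigma V^\top$ be the rank-$d$ SVD of $\Gamma(\mathsf SF)$. Its least singular value $s'$ is at least $2s/3$. The Ho–Kalman algorithm returns

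$$\widetilde A=\Sigma^{-1/2}U^\top\Gamma(\mathsf S^2F)V\Sigma^{-1/2},$$

together with the first block column $\widetilde B$ of $\Sigma^{1/2}V^\top$ and the first block row $\widetilde C$ of $U\Sigma^{1/2}$.

Since $\Gamma(\mathsf S^2F)=\mathsf S\,\Gamma(\mathsf SF)=\Gamma(\mathsf SF)\,\mathsf S^\top$, we have

$$\widetilde A=\Sigma^{-1/2}(U^\top\mathsf SU)\Sigma^{1/2},\qquad\widetilde A^\top=\Sigma^{-1/2}(V^\top\mathsf SV)\Sigma^{1/2}.$$

So $\widetilde A^\top\widetilde A$ is similar to a product of contractions, and $\|\widetilde A\|\le1$.

Put $W=\Sigma^{-1/2}U^\top\mathcal O$, $W'=\mathcal CV\Sigma^{-1/2}$ and $\Delta=\Sigma^{-1/2}U^\top\mathcal EV\Sigma^{-1/2}$. Then $WW'=I-\Delta$ and $\|\Delta\|\le\varepsilon/s'\le1/2$, so $W$ is invertible. The definitions give

$$\|WAW'-\widetilde A\|\le\frac\varepsilon{s'},\qquad\|WB-\widetilde B\|,\ \|CW'-\widetilde C\|,\ \|\widetilde C\Delta\|\le\frac\varepsilon{\sqrt{s'}}.$$

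The theorem follows from the identities

$$(WAW^{-1}-\widetilde A)(I-\Delta)=WAW'-\widetilde A+\widetilde A\Delta,$$

$$(CW^{-1}-\widetilde C)(I-\Delta)=CW'-\widetilde C+\widetilde C\Delta.\qquad∎$$

## C Lower bounds

Let $d_y=1$ and let the noise be iid $N(0,\sigma^2)$. Adding outputs that carry only noise extends the bounds to any $d_y$. Fix an algorithm that obeys the energy budget. Say that it *errs by $\varepsilon$ on $F$* if, when $F^*=F$, its $\mathcal H_\infty$ error is at least $\varepsilon$ with probability at least $1/3$.

For $\theta\in[\pi/3,2\pi/3]$, define a system of order two by $g_\theta(0)=0$ and $g_\theta(t+1)=e^{-t/L}\cos\theta t$.

**Proposition C.1.**

(a) *For every $F_0$ supported on $[1,d]$, the algorithm errs by $c\sigma\sqrt{d(d_u+\log d)/T}$ on some $F$ supported on $[1,d]$ with $\|F-F_0\|_{\mathsf F}\le\sigma\sqrt{10dd_u/T}$.*

(b) *Let $d_u=1$. For every stable $F_0$ of order $d$, the algorithm errs by $c\sigma\sqrt{d/T}$ on some $F$ that has the same $A,C,D$ and satisfies $\|F-F_0\|_{\mathsf F}\le\sigma\sqrt{10d/T}$.*

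(c) *Let $d_u=1$, $L\ge11$ and $b=\sigma/(10\sqrt{LT})$. For every stable $F_0$ there is a $\theta$ such that the algorithm errs by $\frac\sigma{20}\sqrt{L/T}$ on one of $F_0\pm bg_\theta$. For non-adaptive inputs, $\theta$ does not depend on $F_0$.*

Part (b) shows that, for scalar systems, the leading term of (5) is optimal near every system up to a factor $\sqrt{\log d}$. Part (c) shows that the approximation term in Theorem 2.4 cannot be dropped.

*Proof.* For (a) and (b), let $F=F_0+\Delta$, where $\Delta$ lies in a linear space of dimension $n$ and has iid $N(0,\sigma^2/T)$ coordinates in an orthonormal basis. By Markov's inequality, $\|\Delta\|_{\mathsf F}^2\le10n\sigma^2/T$ with probability at least $0.9$. It therefore suffices to prove each error bound with posterior probability $0.8$. The rule for choosing inputs does not involve $\Delta$, so the posterior is gaussian with precision form

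$$Q(\Delta)=\sigma^{-2}\Big(T\|\Delta\|_{\mathsf F}^2+\sum_{t<T}|(\Delta*u)(t)|^2\Big).$$

(a) Take all sequences supported on $[1,d]$, so $n=dd_u$. The energy budget gives $\operatorname{tr}Q\le2nT/\sigma^2$. Use the orthonormal Hartley coordinates

$$x_j=d^{-1/2}(\operatorname{Re}+\operatorname{Im})\,\widehat\Delta(e^{2\pi ij/d})\in\mathbb R^{d_u},\qquad0\le j<d.$$

For the estimate $\widetilde F$, define $\widetilde x_j$ from $\widetilde F-F_0$ by the same formula. Then $\|\widetilde F-F\|_\infty^2\ge\frac d2\max_j\|\widetilde x_j-x_j\|^2$.

At least $n/2$ scalar coordinates have diagonal precision at most $4T/\sigma^2$. Each of them has posterior variance at least $\sigma^2/(4T)$, even given any of the other coordinates. Reveal them one at a time. Each is estimated to within $a\sigma/(2\sqrt T)$ with conditional probability at most $p(a)=\mathbb P(|N(0,1)|\le a)$.

For small $c$ we have $p(c\sqrt{\log2n})^{n/2}\le0.1$. So with probability at least $0.9$, some coordinate has error at least $c\sigma\sqrt{\log(2n)/T}$. Also $p(c)\le0.05$. By Markov's inequality, with probability at least $0.9$, at least $n/4$ coordinates have error at least $c\sigma/\sqrt T$. When both events hold, $\max_j\|\widetilde x_j-x_j\|^2\ge c\sigma^2(d_u+\log d)/T$.

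(b) Take the space obtained by varying $B$ in a minimal realization, so $n=d$. Then $Q(\Delta)\le2T\sigma^{-2}\int|\widehat\Delta|^2d\nu$, where

$$d\nu=\frac12\Big(1+\frac{|\widehat u(e^{i\theta})|^2}T\Big)\frac{d\theta}{2\pi}$$

has mass at most one. Sum this inequality over a $Q$-orthonormal basis $\Delta_1,\dots,\Delta_d$. It follows that some $w$ on the circle has $\sum_k|\widehat{\Delta_k}(w)|^2\ge d\sigma^2/(2T)$. This sum is the posterior variance of $\widehat F(w)$. So the real or the imaginary part of $\widehat F(w)$ is gaussian with variance at least $d\sigma^2/(4T)$, which proves the claim.

(c) Put $\rho=e^{-1/L}$. The average of $\|(\rho^te^{i\theta t})*u\|^2$ over $\theta\in[0,2\pi]$ is $\|u\|^2/(1-\rho^2)\le LT$. So some $\theta\in[\pi/3,2\pi/3]$ has $\mathbb E_{F_0}\|g_\theta*u\|^2\le6LT$. For non-adaptive inputs, this choice does not depend on $F_0$.

By the chain rule, the Kullback–Leibler divergence from the law of the data under $F_0$ to its law under $F_0\pm bg_\theta$ is at most $3b^2LT/\sigma^2=0.03$. By Pinsker's inequality, the two perturbed laws are within $1/4$ of each other in total variation. On the other hand,

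$$\|g_\theta\|_\infty\ge\tfrac12\operatorname{Re}\Big(\frac1{1-\rho}+\frac1{1-\rho e^{2i\theta}}\Big)\ge\frac L2.$$

The two systems are thus at least $bL$ apart. On one of them, the error is at least $bL/2$ with probability at least $3/8$. ∎

*Proof of Theorem 2.5.* The upper bounds are Lemma 4.2(b), which uses only the non-adaptive pilot, and Theorem 2.3. For the lower bounds, we check that the hard instances lie in the class. All of them satisfy the decay condition by the assumptions on $M$ and $L$.

We have $\|g_\theta\|_{\mathsf F}^2\ge1/(2(1-\rho^2))\ge L/4$. For real $\mu\in(-1,1)$, the inner product of $\mathsf Sg_\theta$ with the unit vector $(\sqrt{1-\mu^2}\,\mu^t)_t$ has modulus at most $1/|1-\rho\mu e^{i\theta}|\le2/\sqrt3$. Hence

$$\kappa(g_\theta)^2\ge L/4-4/3\ge L/8.$$

If $T\le\sigma^2/(800\kappa_0^2)$, then $\kappa(\pm bg_\theta)\ge\kappa_0$, and Proposition C.1(c) with $F_0=0$ gives part 1. For non-adaptive inputs, choose $\theta$ first and take $F_0=(\kappa_0+b)g_\theta$.

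For parts 2 and 3, use Proposition C.1(a) with a single tap $F_0(d)=\sqrt d\,(\kappa_0+\sigma\sqrt{10d/T})$. By (6) with $\ell=d$, every $F$ in the stated ball is at distance at least $\kappa_0$ from all systems of order less than $d$. So it has order $d$ and $\kappa(F)\ge\kappa_0$. ∎
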